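# The Best Tariff for Valley Filling by Arbitrary No-Regret Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A marginal-cost tariff is known to give a distribution company no regret when all of its electric vehicle (EV) customers run the same gradient algorithm. We ask which tariff is best when the customers are only known to have no regret themselves. With $T$ time slots and charging rates at most one, the answer for large fleets is exact. The linear tariff, which prices each slot at its total load, keeps the company's long-run regret per day at or below $T(T^2-1)/12$ for every number $N$ of customers. As $N$ and the range of the base load grow, no fixed tariff that is convex in the customer's own schedule does better, even if it is personalized and uses every meter. The marginal-cost tariff can lose order $NT$ per day. When base loads are independent and identically distributed, a tariff with memory removes the loss.

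**Index Terms:** Charging control, coarse correlated equilibrium, demand response, online learning, tariff design.

## I. Introduction

Demand response lets a distribution company shape its load through prices. For EV charging, the usual target is a valley-filling profile, which minimizes the squared norm of the total load [2].

Ma, Gupta, and Topcu [1] pursue this target with one-way communication. The company publishes past loads, and the customers learn from day to day. They observe that the natural linear tariff does not drive the company's average regret to zero. They therefore halve the term through which a customer's own load enters her price, which gives a marginal-cost tariff. If all customers then run mirror descent with a common step size, their updates together form one mirror descent for the company [1, Prop. III.2].

A company can choose its tariff, but it cannot usually choose its customers' software. This raises a question: *if the customers may use any no-regret algorithms, which tariff minimizes the company's regret, and how small is the minimum?*

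We make two contributions. First, we compute the minimum exactly for large fleets, over all convex tariffs. It is $T(T^2-1)/12$ per day, and it is attained by the linear tariff set aside in [1]. Under the marginal-cost tariff, the worst-case loss instead grows linearly with the fleet. Second, we show that the same floor holds under independent base loads for tariffs based on one meter and the total load. In that setting, a slowly moving customer baseline removes it.

The closest bounds for the linear tariff concern Nash equilibria with a fixed base load. In [3, Thm. 1], the excess cost is bounded by $O(N^{3/2})$ in our units, for general convex constraints. A multiplicative bound is given in [4]. For the charging constraints of [1], our bound is independent of $N$, has the best constant, and covers all no-regret play with a varying base load.

The closest design result is [5], which finds the optimal local tolls in unsplittable congestion games and shows that marginal-cost tolls can be worse than none. There the failure already occurs at pure equilibria. Here the marginal-cost tariff defines a game with a smooth convex potential, so with a fixed base load even its correlated equilibria are optimal [10]. Its failure comes from coarse correlation, which is studied for quadratic games in [9]. The efficiency of no-regret play is studied in [6], [7], and its time averages in [8]. In [11], adaptive payments steer learners in a game known to the designer, whereas our company does not know the charging constraints.

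Section II sets up the model and Section III states the main results. Section IV treats independent base loads and memory. Examples are in Section V, conclusions in Section VI, and proofs in the appendices.

## II. Problem Formulation

There are $N$ customers and $T\ge2$ slots per day. Power is measured in units of the largest charger rating. On day $k$, customer $i$ chooses $x_i^k$ from a nonempty private set

$$\mathcal F_i=\Big\{x_i:\ x_i^{\rm low}\le x_i\le x_i^{\rm up},\ \sum_t x_i(t)=S_i\Big\}\subseteq[0,1]^T .$$

She is *inelastic* if $\mathcal F_i$ is a single point. Let $\mathcal F=\prod_i\mathcal F_i$. The base load $D^k\in[0,L]^T$ is arbitrary. The EV load is $z^k=\sum_i x_i^k$, the total load is $p^k=D^k+z^k$, and the company's cost is $\|p^k\|^2$. Unmarked norms are Euclidean.

A *tariff* is a family of continuous functions $c_i(x,D)$ on $[0,1]^{NT}\times[0,L]^T$, with $c_i$ convex in $x_i$, as in [1]. It may treat customers differently and may depend on all schedules and on the base load. It is the same every day and cannot depend on $\mathcal F$. The two tariffs considered in [1] are

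$$c_i^{\rm lin}=\langle p,x_i\rangle,\qquad c_i^{\rm mc}=\langle p-\tfrac12x_i,x_i\rangle=\tfrac12\|p\|^2-\tfrac12\|p-x_i\|^2 .$$

Throughout, we write

$$\gamma=\frac{T(T^2-1)}{12}.$$

## III. Online Learning Framework

**Customer perspective:** A *play* is a sequence $(x^k,D^k)$ in $\mathcal F\times[0,L]^T$. The regret of customer $i$ is

$$R_i(K)=\sum_{k=1}^K c_i(x^k,D^k)-\min_{u_i\in\mathcal F_i}\sum_{k=1}^K c_i(u_i,x_{-i}^k,D^k).$$

The play is *no-regret* if $\limsup_K R_i(K)/K\le0$ for all $i$.

**Company perspective:** The company's regret is

$$R_u(K)=\sum_{k=1}^K\|p^k\|^2-\min_{u\in\mathcal F}\sum_{k=1}^K\Big\|D^k+\sum_iu_i\Big\|^2 .$$

We judge a tariff by

$$\Gamma_{N,L}(c)=\sup\ \limsup_{K\to\infty}\frac{R_u(K)}K,$$

where the supremum is over all feasible sets and all no-regret plays.

Call a distribution of $(x,D)$ on $\mathcal F\times[0,L]^T$ a (coarse correlated) *equilibrium* if $\mathbb E c_i(x,D)\le\mathbb E c_i(u_i,x_{-i},D)$ for all $i$ and $u_i\in\mathcal F_i$. Its *loss* is

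$$\mathbb E\|p\|^2-\min_{u\in\mathcal F}\mathbb E\Big\|D+\sum_iu_i\Big\|^2 .$$

The loss of any equilibrium is a lower bound on $\Gamma_{N,L}(c)$. Indeed, by the uniform law of large numbers, independent samples from it almost surely form a no-regret play in which $R_u(K)/K$ tends to the loss. See [12] for no-regret algorithms that realize a given equilibrium.

### A. Regret Bounds

The first result transfers the customers' guarantees to the company at every horizon.

**Theorem III.1.** *Under the linear tariff, every play satisfies, for every $K$,*

$$R_u(K)\le2\sum_iR_i(K)+K\min\Big\{\gamma,\ 3\Big(\frac{N^2\gamma}{16}\Big)^{1/3}\Big\}.$$

*In particular, $\Gamma_{N,L}(c^{\rm lin})\le\gamma$ for all $N$ and $L$.*

The marginal-cost tariff has no bound independent of $N$.

**Proposition III.2.** *For even $N$ and $T$,*

$$\frac{NT}8\le\Gamma_{N,L}(c^{\rm mc})\le\frac{NT}4+\gamma .$$

*The lower bound holds with a constant base load.*

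The linear tariff is therefore strictly better for all even $T$ and all even $N\ge72$. This does not contradict [1], where the customers' algorithm is prescribed.

### B. Design of the Pricing Function

Our main result is that no other tariff improves the constant $\gamma$.

**Theorem III.3.** *For every $T\ge2$ and $\varepsilon>0$ there are $N_0$ and $L_0$ such that, for $N\ge N_0$ and $L\ge L_0$, every tariff satisfies $\Gamma_{N,L}(c)\ge(1-\varepsilon)\gamma$. Hence*

$$\lim_{N,L\to\infty}\ \inf_c\ \Gamma_{N,L}(c)=\lim_{N,L\to\infty}\Gamma_{N,L}(c^{\rm lin})=\frac{T(T^2-1)}{12}.$$

The proof shows that two requirements conflict. To rule out losses from coordinated fluctuation, a tariff must make a customer's marginal price rise with her own load, on average at least as fast as the linear tariff does. Such customers then tolerate a load difference of almost one between adjacent slots. These differences can form a staircase, whose squared distance from a flat profile is $\gamma$.

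## IV. Extensions

### A. Independent Base Loads

The proof of Theorem III.3 correlates the schedules with the base load, and its $N_0$ is exponential in a polynomial of $T/\varepsilon$. Both features can be removed for tariffs that fit the information flow of [1]. Call a tariff *metered* if each $c_i$ depends only on $x_i$ and $p$.

**Theorem IV.1.** *For metered tariffs, the bound of Theorem III.3 is witnessed by an equilibrium in which $D$ is independent of $x$. Moreover, $N_0$ can be taken polynomial in $T$ and $1/\varepsilon$.*

### B. Tariffs With Memory

Forward contracts are known to reduce the distortion caused by market power [16]. Following that idea, we bill each customer for her deviation from a baseline:

$$c_i^k=\langle p^k,x_i^k-q_i^k\rangle,\qquad q^1=0,\qquad q^{k+1}=\frac{\sum_{j\le k}x^j/j}{\sum_{j\le k}1/j}. \tag{1}$$

A customer can evaluate (1) from her own meter and the published load. Her regret is the static regret for the realized daily cost functions, so the baselines are held fixed in the comparison.

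**Theorem IV.2.** *Let the $D^k$ be identically distributed, with $D^k$ independent of $x^1,\dots,x^k$ and $D^1,\dots,D^{k-1}$. Under (1), almost surely on the event that the play is no-regret, $R_u(K)/K\to0$.*

## V. Numerical Examples

The table evaluates Theorem III.1 and Proposition III.2 for $T=24$, where $\gamma=1150$.

| $N$ | 100 | 1,000 | 10,000 |
|---|---|---|---|
| Linear tariff: $\Gamma_{N,L}$ is at most | 269 | 1,150 | 1,150 |
| Marginal-cost tariff: $\Gamma_{N,L}$ is at least | 300 | 3,000 | 30,000 |

The staircase is explicit for the linear tariff. Let $1/\theta$ be an even integer. For each $t<T$, take $t(T-t)/(2\theta)$ customers who need one unit of energy in slots $t$ and $t+1$, so that $N=\gamma/\theta$. Each charges $\theta$ in slot $t$ and $1-\theta$ in slot $t+1$. Choose a constant base load with $p(t)-p(t+1)=1-2\theta$ for all $t<T$.

Every customer has equal marginal costs in her two slots, so this is a Nash equilibrium. Moving all of her energy to the later slot, for every customer, lowers the company's cost by $\gamma(1-4\gamma/N)$.

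## VI. Conclusion

Against arbitrary no-regret customers, the linear tariff is asymptotically optimal among all fixed convex tariffs, with worst-case loss $T(T^2-1)/12$ per day. Our lower bound uses convexity and a widely varying base load. The optimal value for nonconvex tariffs, or for a base load known to be constant, is not determined here.

## Appendix A: Proof of Theorem III.1

We use a smoothness argument [7], with a comparator chosen close to the average play. The counting in the following lemma is modeled on bounds for acyclic flows [14].

**Lemma A.1.** *Let $\bar x\in\mathcal F$ and $U\in\sum_i\mathcal F_i$. There is $u\in\mathcal F$ with $\sum_iu_i=U$ such that, with $\delta_i=u_i-\bar x_i$, $\delta=\sum_i\delta_i$, and $m_i=\frac12\|\delta_i\|_1$,*

$$\sum_i\max\{m_i,m_i^2\}\le\sqrt\gamma\,\|\delta\| .$$

*Proof.* Among all $u\in\mathcal F$ with sum $U$, choose one that minimizes $\sum_im_i$. Draw an arc $t\to t'$ labeled $i$ whenever $\delta_i(t)<0<\delta_i(t')$.

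Suppose there is a directed cycle. For each of its arcs, add $\epsilon(e_t-e_{t'})$ to the corresponding $u_i$. This preserves $U$ and each $S_i$. For small $\epsilon>0$, each changed coordinate moves toward that of $\bar x_i$. The result is feasible and has smaller $\sum_i m_i$, a contradiction.

So there is a ranking $r$ of the slots by $1,\dots,T$ that increases along arcs. If $m_i>0$, some half-integer $\tau$ separates the ranks of the negative and positive entries of $\delta_i$. These entries sum to zero, so

$$\langle r,\delta_i\rangle=\sum_t|r(t)-\tau|\,|\delta_i(t)| .$$

Each side of $\tau$ carries mass $m_i$, with at most one unit at each distance $\frac12,\frac32,\dots$. Each side thus contributes at least $\frac12\max\{m_i,m_i^2\}$. Sum over $i$ and use $\langle r,\delta\rangle=\langle r-\frac{T+1}2\mathbf 1,\delta\rangle\le\sqrt\gamma\|\delta\|$. ∎

Let bars denote averages over $K$ days, and put

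$$C_i=\overline{\langle p,x_i\rangle}-\langle\bar p,\bar x_i\rangle,\qquad V=\overline{\|z-\bar z\|^2}.$$

Apply the lemma with $U$ equal to the company's best aggregate in hindsight. Averaging the identity $\|p\|^2-\|D+U\|^2=2\langle p,z-U\rangle-\|z-U\|^2$ gives

$$\frac{R_u}K=2\sum_i\big(C_i-\langle\bar p,\delta_i\rangle\big)-V-\|\delta\|^2. \tag{2}$$

Comparing customer $i$ with $u_i$ gives

$$\frac{R_i}K\ge C_i+\langle\bar p+u_i,\bar x_i-u_i\rangle\ge C_i-\langle\bar p,\delta_i\rangle-m_i, \tag{3}$$

because $u_i\in[0,1]^T$. Therefore

$$\frac{R_u-2\sum_iR_i}K\le2\sum_im_i-\|\delta\|^2 .$$

By the lemma, the right side is at most $2\sqrt\gamma\|\delta\|-\|\delta\|^2\le\gamma$. By the lemma and Cauchy–Schwarz, it is also at most $2(N\sqrt\gamma\|\delta\|)^{1/2}-\|\delta\|^2$. The maximum of this expression over $\|\delta\|$ is $3(N^2\gamma/16)^{1/3}$. ∎

## Appendix B: Proof of Proposition III.2

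Let $V_i=\overline{\|x_i-\bar x_i\|^2}\le T/4$. Under $c^{\rm mc}$, the average regret of customer $i$ against $u_i=\bar x_i+\delta_i$ equals

$$C_i-\langle\bar p,\delta_i\rangle-\tfrac12V_i-\tfrac12\|\delta_i\|^2. \tag{4}$$

Since $\|\delta_i\|^2\le2m_i$, equation (2) and Lemma A.1 give the upper bound.

For the lower bound, take a flat constant base load, rate limits $0$ and $1$, and $S_i=T/2$. Let $x_i(t)=\frac12+\frac12(-1)^t\chi_i$, where the $\chi_i$ are random signs. With probability $1/(2N)$, all the $\chi_i$ equal one fair sign. Otherwise, a uniformly random half of them are positive.

Read the bars as expectations. Then $\bar p$ is flat, $V_i=T/4$, and $C_i=\frac T4\mathbb E[\chi_i\sum_j\chi_j]=T/8$. So (4) is never positive, and the distribution is an equilibrium. Its loss is $V=NT/8$. ∎

## Appendix C: Proof of Theorem III.3

Extra customers can be fixed at zero and base loads can be restricted to a smaller cube. It therefore suffices to prove the bound for one pair $(N,L)$. We may assume that **every equilibrium, for all feasible sets, has loss at most $\gamma$**, since otherwise there is nothing to prove.

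Fix $0<\theta\le\min\{1/20,\varepsilon/16\}$ and set

$$a=\theta,\quad b=1-\theta,\quad \ell=\frac{b-a}2,\quad A=\frac\gamma\theta+1,\quad B=30A,\quad B'=B+2 .$$

Take $N=(T-1)M$. We choose $M$ large in terms of $T$ and $\theta$, and then choose $L$ large. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $L\to\infty$ with $T,\theta,M$ fixed. They are uniform over tariffs and profiles.

Divide the customers into groups $G_1,\dots,G_{T-1}$ of size $M$. A customer $i\in G_t$ at *position* $s_i\in[0,1]$ charges $x_i=(1-s_i)e_t+s_ie_{t+1}$. Every closed interval of positions is an admissible feasible set. In each construction below, customers who are not assigned an interval are inelastic.

The *gap* of $i\in G_t$ is $y_i(s,D)=p(t+1)-p(t)$. It is common to the group and has slope $2$ in $s_i$. For $L\ge2N$, any gap in $[-L/2,L/2]$ can be produced by a base load in $[0,L]^T$. Suppose a comparator changes only one group, whose gap is $y$, and lowers its total position by $Z$. The company's excess cost over this comparator is

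$$2yZ-2Z^2. \tag{5}$$

For $s\in[a,b]^N$, let $g_i(s,D)$ be the right derivative of $c_i$ in $s_i$.

### Step 1: Marginal prices are nearly proportional to gaps

The next lemma is an approximate form of Osband's principle from the theory of scoring rules [13].

**Lemma C.1.** *For large $L$ there are weights $w_i(s_{-i})>0$ such that*

$$\big|g_i(s,D)/w_i(s_{-i})-y_i(s,D)\big|\le B$$

*whenever $s\in[a,b]^N$ and $|y_i(s,D)|\le L/2$.*

*Proof.* Let $H=L/2\ge20A$. Fix $i$ and $s$, and let $D$ be random. If $\mathbb Eg_i\ge0$, giving $i$ the interval $[s_i,1]$ produces an equilibrium. Comparing with the position $s_i+\theta$ in (5) gives $\mathbb Ey_i>-A$. Likewise, $\mathbb Eg_i\le0$ implies $\mathbb Ey_i<A$. In particular,

$$\mathbb Eg_i=0\ \Longrightarrow\ |\mathbb Ey_i|\le A. \tag{6}$$

Pick $D^\pm$ with gaps $\pm H$. Their derivatives satisfy $g^+>0>g^-$. Put $w=(g^+-g^-)/(2H)$, and measure derivatives in units of $w$ for the moment. Apply (6) to the mixture of $D^+$ and $D^-$ with mean derivative zero. This gives $|g^\pm\mp H|\le A$.

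Now let $D$ have gap $y\in[-H,H]$ and derivative $g\ge0$. Mixing $D$ with $D^-$ in the same way gives

$$\big|\,|g^-|\,y-gH\big|\le A(|g^-|+g).$$

Hence $g\le(H+A)^2/(H-A)\le1.2H$, and then $H|y-g|\le A(|g^-|+g+H)\le4AH$. For $g<0$, use $D^+$. In the original units, $|g_i/w-y_i|\le4A$.

It remains to remove the dependence of $w$ on $s_i$. Let $w,w'$ belong to own positions $r<r'$. By convexity, the derivative at $r$ is at most that at $r'$. Taking the gap at $r'$ to be $H$ gives $w(H-6A)\le w'(H+4A)$. Taking the gap at $r$ to be $-H$ gives $w'(H-6A)\le w(H+4A)$. So both $w/w'$ and $w'/w$ are at most $1+20A/H\le2$.

Let $w_i(s_{-i})$ be the weight at own position $\frac12$. With this weight the error is at most $8A+20A\le B$. ∎

**Lemma C.2.** *Let $i\ne j$ be in one group and let $s\in\{a,b\}^N$. Switching $s_j$ between $a$ and $b$ multiplies $w_i(s_{-i})$ by $1+o(1)$.*

*Proof.* Give $i$ and $j$ the interval $[a,b]$. Put $s_i=\frac12+\ell\chi_i$ and $s_j=\frac12+\ell\chi_j$, where $\chi_i,\chi_j$ are independent signs with means $\mu_i,\mu_j$. The weight $w_i$ depends only on $\chi_j$, and $w_j$ only on $\chi_i$. Choose the means so that $\mathbb E[w_i\chi_j]=\mathbb E[w_j\chi_i]=0$. The two values of $w_i$ then have ratio $(1-\mu_j)/(1+\mu_j)$.

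For a fixed sign $\sigma$, choose the base load so that the gap is

$$y=\sigma\tfrac L4\chi_i\chi_j-B(\chi_i+\chi_j).$$

Given $\chi_i=1$, a deviation by $i$ can only lower the gap. Her conditional mean derivative at any position in $[a,b]$ is therefore at most $\mathbb E[w_i(y+B)\mid\chi_i=1]=0$. So $b$ is a best reply. Similarly, $a$ is a best reply given $\chi_i=-1$. The same holds for $j$, so we have an equilibrium.

Compare with both customers at $\frac12+h$, where $|h|\le\ell$. By (5),

$$\sigma\tfrac L2\big[\ell(\mu_i+\mu_j)-2h\mu_i\mu_j\big]\le\gamma+O(1).$$

Using both signs $\sigma$ and $h\in\{0,\ell\}$, we find that $\mu_i+\mu_j$ and $\mu_i\mu_j$ are $O(1/L)$. Thus $\mu_i^2+\mu_j^2=O(1/L)$. ∎

Let $W$ be uniform on $[L/4,L/2]^T$ and independent of everything else. Define the *bias*

$$\beta_i(s)=\mathbb Eg_i(s,W)/w_i(s_{-i})-y_i(s,0).$$

By Lemma C.1 and convexity,

$$|\beta_i|\le B,\qquad \beta_i(s)+2s_i\ \text{ is nondecreasing in }s_i. \tag{7}$$

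For a shift $d\in\mathbb R^T$ of size $O(1)$, the laws of $W$ and $d+W$ differ by $O(1/L)$ in total variation. Since $g_i/w_i-y_i$ is bounded on their supports,

$$\mathbb Eg_i(s,d+W)/w_i(s_{-i})=y_i(s,d)+\beta_i(s)+o(1). \tag{8}$$

### Step 2: Negative customer regret can be turned into company loss

Fix $v\in\{a+\theta,b-\theta\}$. For $s\in\{a,b\}^N$, define

$$\phi_i(s)=\int_v^{s_i}\beta_i(r,s_{-i})\,dr-(s_i-v)^2,\qquad \xi_i(s)=\beta_i(v,s_{-i})+2(v-s_i).$$

Both are bounded by $B'$ in absolute value.

**Lemma C.3.** *Let $I$ be a set of $m\ge1$ customers in one group. Let $s\in\{a,b\}^N$ be random, with the positions outside $I$ and the mean position $\bar s$ in $I$ nonrandom. Put $\xi=\frac1m\sum_{i\in I}\mathbb E\xi_i$. For large $L$,*

$$\frac1m\sum_{i\in I}\mathbb E\phi_i\ge-\frac{\gamma+2}m-\frac1m\sum_{i\in I}|\mathbb E\xi_i-\xi|-B'|\bar s-v| .$$

*Proof.* Give the members of $I$ the interval $[a,b]$. Multiplying $c_i$ by a positive constant changes neither the equilibria nor the bias. By Lemma C.2, we may thus assume that $w_i=1+o(1)$ for all $i\in I$ and all choices of positions in $\{a,b\}^I$. We mix two kinds of days.

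On a *regular day*, use the profile $s$ and the base load $d+W$. Here $d=O(1)$ is fixed so that $y_i(s,d)=-\xi$. If $i$ deviates to $r$, this gap becomes $-\xi+2(r-s_i)$. Integrating (8), her expected regret against $v$ is $\mathbb E\phi_i-\xi(\mathbb Es_i-v)+o(1)$. Her mean derivative at $v$ is $\mathbb E\xi_i-\xi+o(1)$. By convexity, her expected regret against any position is at most $\rho_i+o(1)$, where

$$\rho_i=\mathbb E\phi_i-\xi(\mathbb Es_i-v)+|\mathbb E\xi_i-\xi| .$$

A *rare day* has probability $L^{-1/2}$. On such a day the positions in $I$ are $\frac12+\ell\chi_i$, with independent fair signs $\chi_i$. The base load is chosen so that the gap is

$$y=-\frac{\sqrt L}{\ell}\sum_{j\in I}\Big(\rho_j+\frac1m\Big)\chi_j .$$

By Lemma C.1, the regret of $i$ against a position $u$ is $y(\frac12+\ell\chi_i-u)+o(\sqrt L)$. Its mean is $-\sqrt L(\rho_i+1/m)+o(\sqrt L)$.

In the mixture, every member of $I$ has expected regret at most $-1/m+o(1)$. So the mixture is an equilibrium for large $L$.

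Compare it with all members of $I$ at $\bar s$. Regular days have zero excess cost. By (5), rare days contribute $-2(\sum_i\rho_i+1)+o(1)$, which must be at most $\gamma$. Hence $\sum_i\rho_i\ge-\gamma-2$ for large $L$, and the claim follows. ∎

### Step 3: Removing differences between customers

Lemma C.3 is useful only when the numbers $\mathbb E\xi_i$ are close to each other. We find such a subpopulation by an energy-increment argument of the kind used in regularity lemmas [15]. Let

$$\epsilon_m=\min_{J\ge1}\Big[(\gamma+2)\frac{2^J}m+\frac{B'}{\sqrt J}+B'\sqrt{\frac{2^J}m}\Big],$$

with $J$ ranging over integers. This sequence depends only on $T$ and $\theta$, and it tends to zero.

**Lemma C.4.** *Let $I_0$ be a set of $m$ customers in one group, whose positions are independent in $\{a,b\}$ with mean $v$. Fix all other positions in $\{a,b\}$. For large $L$, $\frac1m\sum_{i\in I_0}\mathbb E\phi_i\ge-\epsilon_m$.*

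*Proof.* We construct sets $I_0\supseteq I_1\supseteq\cdots$ and a filtration $(\mathcal H_j)$. Let $\mathcal H_0$ be generated by $\sum_{I_0}s_i$. At stage $j$, let $Y_j$ and $\Delta_j$ be the mean and the mean absolute deviation of the numbers $\mathbb E[\xi_i\mid\mathcal H_j]$ for $i\in I_j$.

Split $I_j$ into the customers whose number exceeds $Y_j$ and the rest. Using fresh randomness, choose one part as $I_{j+1}$, with probability proportional to its size. Form $\mathcal H_{j+1}$ by adding to $\mathcal H_j$ this choice and the positions in $I_j\setminus I_{j+1}$.

Given $\mathcal H_j$, the positions outside $I_j$ are fixed. Those in $I_j$ form a uniformly random arrangement with a known mean $\bar s_j$. So Lemma C.3 applies conditionally. Also, for any functions $F_i(s)$, the sequence

$$|I_j|^{-1}\sum_{i\in I_j}\mathbb E[F_i\mid\mathcal H_j]$$

is a martingale. Taking $F_i=\phi_i$ gives, for every $j$,

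$$\frac1m\sum_{i\in I_0}\mathbb E\phi_i\ge-(\gamma+2)\,\mathbb E\frac1{|I_j|}-\mathbb E\Delta_j-B'\,\mathbb E|\bar s_j-v| . \tag{9}$$

We bound the three terms for $j<J$.

1. Each split at most doubles the expected reciprocal size, so $\mathbb E[1/|I_j|]\le2^j/m$.

2. Conditioning on the chosen part shows that $\mathbb E[|Y_{j+1}-Y_j|\mid\mathcal H_j]\ge\Delta_j$. The martingale $(Y_j)$ is bounded by $B'$, so $\sum_{j<J}(\mathbb E\Delta_j)^2\le B'^2$. Thus some $j<J$ has $\mathbb E\Delta_j\le B'/\sqrt J$.

3. The martingale $(\bar s_j)$ evolves by sampling without replacement. Hence $\mathbb E(\bar s_{j+1}-\bar s_j)^2\le\mathbb E[1/|I_{j+1}|]$. Since $\mathbb E(\bar s_0-v)^2\le1/m$, we get $\mathbb E(\bar s_j-v)^2\le2^J/m$.

Substitute these bounds in (9) and optimize over $J$. ∎

### Step 4: The bias must vary by almost two

Let $s$ be uniform on $\{a,b\}^N$. Fix a group $G_t$, and let $\zeta\in\{a,b\}$ be random with mean $v$. Put

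$$\bar\beta(r)=\frac1M\sum_{i\in G_t}\mathbb E\beta_i(r,s_{-i}),\qquad \Phi_v=\mathbb E\int_v^\zeta\bar\beta(r)\,dr-(v-a)(b-v).$$

We can generate the positions in $G_t$ in two stages. Each customer independently receives a fair label from $\{a+\theta,b-\theta\}$, and then a position in $\{a,b\}$ whose mean is her label. The two labels average to $\frac12$, so the positions are uniform.

Let $I_0$ be the set of customers with label $v$. The label and position of $i$ are independent of $s_{-i}$, so $\mathbb E\sum_{i\in I_0}\phi_i=\frac M2\Phi_v$. Condition on the labels and on the positions outside $I_0$. Lemma C.4 bounds the same expectation below by $-\max_{m\le M}m\epsilon_m$. For large $M$, therefore,

$$\Phi_v\ge-2\theta^2\qquad\text{for both }v\in\{a+\theta,\,b-\theta\}. \tag{10}$$

Let $\Lambda$ be the mean of $\bar\beta$ on $[a,b]$. For $v=a+\theta$, (10) reads

$$\theta\Lambda-\int_a^{a+\theta}\bar\beta(r)\,dr\ge\theta(1-5\theta).$$

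By (7), the integral is at least $\theta(\bar\beta(a)-\theta)$. So $\Lambda-\bar\beta(a)\ge1-6\theta$. Symmetrically, $v=b-\theta$ gives $\bar\beta(b)-\Lambda\ge1-6\theta$. Thus, in every group,

$$\bar\beta(b)-\bar\beta(a)\ge2-12\theta. \tag{11}$$

### Step 5: The staircase

Keep $s$ uniform and let $n=\lceil T^2/\theta\rceil$. Let $G_t^+$ and $G_t^-$ be the members of $G_t$ at $b$ and at $a$, respectively. Let $\Omega$ be the event that all these sets have at least $n$ members. On $\Omega$, let $h_t^\pm$ be the $n$-th largest of the numbers $\pm\beta_i(s)$ for $i\in G_t^\pm$. Off $\Omega$, put $h_t^\pm=0$.

On $\Omega$ we have

$$\sum_{i\in G_t^\pm}\pm\beta_i(s)\le\tfrac M2h_t^\pm+2nB+B\,\big||G_t^\pm|-\tfrac M2\big| .$$

Add the two inequalities and take expectations. This gives

$$\tfrac M2\big(\bar\beta(b)-\bar\beta(a)\big)\le\tfrac M2\mathbb E(h_t^++h_t^-)+4nB+B\sqrt M+MB\Pr(\Omega^c).$$

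By Chebyshev's inequality, $\Pr(\Omega^c)\le4T/M$ for $M\ge4n$. So (11) yields $\mathbb E(h_t^++h_t^-)\ge2-14\theta$ for large $M$.

Put $f_t=t(T-t)/2$, so that $\sum_{t=1}^{T-1}f_t=\gamma$. By averaging, there are a profile $s$ and a sign $\sigma$ with

$$\sum_tf_th_t^\sigma\ge(1-7\theta)\gamma .$$

The right side is positive, so $s\in\Omega$. Fix this profile, and suppose first that $\sigma=+$.

In each $G_t^+$, give the $n$ customers with the largest biases the interval $[b,1]$. Use the base load $d+W$, with $d=O(1)$ chosen so that group $G_t$ has mean gap $-h_t^++\theta$ for every $t$. By (8), each selected customer has a positive mean derivative when $L$ is large. Hence staying at $s$ is an equilibrium.

Since $f_t\le n\theta$, it is feasible to move $f_t$ units from slot $t$ to slot $t+1$ for all $t$ at once. The load in slot $t$ then changes by $f_{t-1}-f_t=t-\frac{T+1}2$, and this vector has squared norm $\gamma$. The loss is therefore at least

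$$2\sum_tf_t(h_t^+-\theta)-\gamma\ge(1-16\theta)\gamma\ge(1-\varepsilon)\gamma .$$

If $\sigma=-$, select the $n$ customers in each $G_t^-$ with the smallest biases. Use the intervals $[0,a]$, the mean gaps $h_t^--\theta$, and the reverse transfers. The same bound results. The stated limit follows from Theorem III.1. ∎

## Appendix D: Proof of Theorem IV.1

Use the setting of Appendix C. Assume now only that equilibria with $D$ independent of $x$ have loss at most $\gamma$. Lemma C.1 and Step 5 use only such equilibria.

For a metered tariff, $g_i$ depends on $(s_{-i},D)$ only through $D+\sum_{j\ne i}x_j$. A change in $s_{-i}$ can thus be absorbed into the shift $d$ in (8). So (7) and (8) remain true when $w_i$ and $\beta_i$ are replaced by their values at $s_{-i}=(\frac12,\dots,\frac12)$. Make this replacement and normalize $w_i=1$.

The argument after (10) uses only (7), (8), and (10). It remains to prove (10) for a polynomially large $M$.

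Now $\Phi_v$ is the group average of the numbers $\varphi_i=\mathbb E\phi_i(\zeta)$. Suppose $\Phi_v<-2\theta^2$. Then at least $\theta^2M/B'$ customers have $\varphi_i<-\theta^2$. Let $m=\lceil40T^4/\theta^2\rceil$. By the pigeonhole principle, once $M$ exceeds a polynomial in $T$ and $1/\theta$, some $m$ of these customers have $\beta_i(v)$ within $\theta^2/4$ of a common value $\xi$.

Give these $m$ customers the interval $[a,b]$. Draw an integer by rounding $m(v-a)/(b-a)$ up or down without bias, and adding $\pm2T^2$ with an independent fair sign. It lies in $[0,m]$. Put a uniformly random subset of that size at $b$ and the rest at $a$. Then $\mathbb Es_i=v$, and $Z=\sum_i(s_i-v)$, summed over these customers, satisfies $T^4\le\mathbb EZ^2\le5T^4$.

Use the independent base load $d+W$, with $d$ fixed so that $y_i(s,d)=-\xi+2Z$. By (8) and exchangeability, the expected regret of $i$ against $v$ is

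$$\varphi_i+2\,\mathbb EZ^2/m+o(1)\le-\tfrac34\theta^2+o(1).$$

Her mean derivative at $v$ is $\beta_i(v)-\xi+o(1)$. By convexity, her expected regret against any position is at most $-\theta^2/2+o(1)$, so this is an equilibrium for large $L$. By (5), its loss is at least $2\,\mathbb EZ^2>\gamma$, a contradiction.

This proves (10). The requirements on $M$ in Step 5 are also polynomial. ∎

## Appendix E: Proof of Theorem IV.2

Here $o(1)$ refers to $K\to\infty$, and $\bar x^K$ is the average profile over $K$ days. Let $\mu=\mathbb ED^k$, and define

$$\Psi(x)=\Big\|\mu+\sum_ix_i\Big\|^2,\qquad \psi(q)=\min_{x\in\mathcal F}\big\{\Psi(x)+\|x-q\|^2\big\}.$$

Let $P(q)$ be the minimizer and let $\Psi^*=\min_{\mathcal F}\Psi$. We use these standard facts [17]: $P$ is nonexpansive, $\psi$ is convex with $\nabla\psi(q)=2(q-P(q))$, and $\psi$ attains its minimum $\Psi^*$ in $\mathcal F$.

Put $\eta_k=(k\sum_{j\le k}1/j)^{-1}$. Then $q^{k+1}=q^k+\eta_k(x^k-q^k)$, with $k\eta_k\to0$ and $\sum_k\eta_k=\infty$. In particular,

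$$\frac1K\sum_{k\le K}\|q^k-q^K\|\le\frac{\sqrt{NT}}K\sum_{k<K}k\eta_k\to0 .$$

By the strong law for bounded martingale differences, almost surely $\bar D\to\mu$ and $\sum_iC_i=V+o(1)$, in the notation of Appendix A. On a no-regret play, the computation in (3) therefore gives, uniformly in $u\in\mathcal F$,

$$V+\sum_i\langle\mu+\bar z+u_i-q_i^K,\ \bar x_i^K-u_i\rangle\le o(1).$$

Take $u=\frac12(\bar x^K+P(q^K))$. By the first-order condition for $P(q^K)$, the sum is at least $\frac14\|\bar x^K-P(q^K)\|^2$. Hence $V\to0$ and $\bar x^K-P(q^K)\to0$. It follows that

$$\frac{R_u}K=\Psi(P(q^K))-\Psi^*+o(1).$$

Since $\Psi^*\le\Psi(P(q))\le\psi(q)$, it remains to show that $\psi(q^K)\to\Psi^*$.

Define $\hat q^K$ as in (1), with $\bar x^j$ in place of $x^j$. Summation by parts gives

$$\sum_{k\le K}\frac{x^k}k=\bar x^K+\sum_{k<K}\frac{\bar x^k}{k+1},$$

so $\hat q^K-q^K\to0$. Therefore

$$\hat q^{K+1}=\hat q^K+\eta_K(\bar x^K-\hat q^K)=\hat q^K-\eta_K\big(\tfrac12\nabla\psi(\hat q^K)+o(1)\big).$$

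Let $\alpha_K=\psi(\hat q^K)-\Psi^*\ge0$. Convexity gives $\alpha_K\le\sqrt{NT}\,\|\nabla\psi(\hat q^K)\|$. Since $\nabla\psi$ is Lipschitz,

$$\alpha_{K+1}\le\alpha_K-\eta_K\Big(\frac{\alpha_K^2}{2NT}-o(1)\Big).$$

Fix $\epsilon>0$. For large $K$, the sequence falls by a fixed multiple of $\eta_K$ whenever it exceeds $\epsilon$. Since $\sum_K\eta_K=\infty$ and its upward steps tend to zero, $\limsup_K\alpha_K\le\epsilon$. Thus $\alpha_K\to0$. ∎
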